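\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\lm}{\underline{m}}
\newcommand{\um}{\overline{m}}

\title{Profits of Prejudiced Algorithms\\ When the Human Looks Ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
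A firm trains a hiring algorithm on the records of a prejudiced human. We ask what it earns when the human knows this and cares about $m$ of the algorithm's future decisions. The known profit ranking of the two standard algorithms is overturned: for any positive weight on the future, predicting qualification beats predicting acceptance once prejudice passes a sharp threshold. Moreover, prejudice becomes useful to the firm. With at least $m$ records, in regular environments and up to a logarithm, a single algorithm comes within $m^{-2/3}$ of first-best profit if the human is prejudiced and within $m^{-1/2}$ if he is impartial. A firm that does not know the human's preferences can improve neither exponent. If the human ignores the future, no algorithm is guaranteed to approach first-best profit.
\par\medskip\noindent\textit{Keywords: discrimination, bias reversal, selective labels, strategic training data, minimax regret}
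\end{abstract}

\section{Introduction}

Hiring algorithms are built from the records of human decision-makers, some of whom are prejudiced. \citet{rr} show that the consequences depend on what the algorithm predicts. The algorithm $s_1$ predicts qualification from the sample of past hires. It treats a disadvantaged group better when the human is more prejudiced, which is called ``bias reversal.'' The algorithm $s_2$ predicts the human's decision and displays ``bias in, bias out.'' \citet{jin} asks which of the two earns more for a firm. Under his assumptions there is one level of prejudice above which $s_2$ is more profitable, so a firm with badly tainted data has a reason to pass the taint along.

In Jin's model the human has payoffs of his own, and he screens $n$ applicants before the algorithm screens $m$ more. Yet he behaves as though the second stage did not exist. A manager who dislikes a group will presumably also care whether the software that replaces him hires from it. We therefore ask: \emph{what does the firm earn when the human knows that he is training the algorithm?} Our answer, stated informally, has two parts.

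\begin{theorem}[Theorems \ref{flip}, \ref{upper} and \ref{lower}]
If the human puts any positive weight on the second stage, then at high prejudice $s_1$ earns at least as much as $s_2$ in every environment, and strictly more under mild conditions. A third algorithm approaches first-best profit whether the human is prejudiced or impartial. It does so polynomially faster when he is prejudiced, and both exponents are optimal for a firm that does not know his preferences.
\end{theorem}

The second part comes from shifting the burden of proof. The third algorithm counts every rejected applicant as qualified. To keep weak applicants out in the future, the human must then hire some of them now and let them fail. An impartial human cares little about applicants just below the firm's break-even point, so he does not pay for evidence about them. A prejudiced human cares about them a great deal, and he buys exactly the labels that the firm needs. When $m=n$, his selectively labeled records support the same rate as $n$ completely labeled ones, up to a logarithm.

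The closest work is that of \citet{jin} and \citet{rr}, from whom we take the environment and the algorithms $s_1,s_2$. Research on selective labels \citep{slp} usually treats the selection rule as fixed, and either settles for bounds or obtains identification from further structure, such as several decision-makers \citep{clm}, labels missing at random \citep{lmv}, or index restrictions \citep{kty}. We use the human's incentives instead. \citet{thk} find experimentally that people change their behavior when it will train an algorithm, and \citet{dfp} and \citet{hmmz} study agents who falsify training data. Our human cannot falsify a label and chooses only which labels exist. Several of our ingredients are classical. Reading missing evidence against the interested party goes back to \citet{gr} and \citet{mi}. Our third score is a sample version of the monotone instrumental variable upper bound of \citet{mp}, with a multiscale correction in the spirit of \citet{du}. Optimistic scores also appear in \citet{lrb}, where the firm does the exploring itself. The idea that a biased agent may gather more information is due to \citet{dt} and \citet{ck}; see also \citet{bg}. Those papers are Bayesian, and the agent's preferences are known. \citet{te} and \citet{bjss} design prior-free tests that deter an informed agent from bluffing. What we add is the rate at which a firm with no prior, and no knowledge of the agent's stake, can learn from the evidence he chooses to buy. To our knowledge, it has not been shown before that bias improves the optimal exponent.

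Section \ref{sec:model} sets up the model. Section \ref{sec:two} compares $s_1$ with $s_2$. Section \ref{sec:best} finds the best rates over all algorithms, and Section \ref{sec:close} discusses what remains open. Longer proofs are in the Appendix.

\section{A Two-Stage Model with Foresight}\label{sec:model}

\subsection{Environment and Payoffs}

An applicant from the disadvantaged group has a qualification $Q\in\{0,1\}$, a recorded signal $\Theta$, and an unrecorded signal $\Gamma$. An \emph{environment} is a joint law for these variables, and applicants are independent draws from it. The signal $\Theta$ is real and continuously distributed. We measure it in percentiles, so it is uniform on $[0,1]$. Write
\[
\pi:=\P(Q=1),\qquad \phi(\theta):=\P(Q=1\mid\Theta=\theta),\qquad \kappa:=\P(Q=1\mid\Theta,\Gamma).
\]

As in \citet{jin}, a hire is worth $Qx_q-(1-Q)x_u-\tau$ to the human, where $\tau\in(-x_u,x_q)$ is his taste for discrimination, and $Qv_q-(1-Q)v_u$ to the firm. After rescaling, these payoffs are $Q-t$ and $Q-\beta$, where
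\[
t:=\frac{x_u+\tau}{x_q+x_u}\in(0,1),\qquad \beta:=\frac{v_u}{v_q+v_u}\in(0,1).
\]
Let $\delta:=t-\beta$. We call the human \emph{impartial} if $\delta=0$ and \emph{prejudiced} if $\delta>0$. When he shares the firm's material payoffs, $\delta$ is a positive multiple of $\tau$.

A second-stage \emph{rule} is a measurable function $a:[0,1]\to\{0,1\}$ that says which recorded signals are hired. For $z\in(0,1)$ put
\[
U_z(a):=\int_0^1(\phi(\theta)-z)\,a(\theta)\,d\theta .
\]
The firm's expected profit per applicant is $U_\beta(a)$. It is maximized by the \emph{first-best} rule $a^*:=\1\{\phi>\beta\}$, and the \emph{regret} of $a$ is
\[
\Reg(a):=U_\beta(a^*)-U_\beta(a)=\int_0^1|\phi-\beta|\,|a-a^*|\,d\theta .
\]

\subsection{First Stage: Strategic Hiring}

The firm first commits to an \emph{algorithm}, which is a possibly randomized map from records to rules. The human knows the algorithm and the environment. He observes $X:=(\Theta_i,\Gamma_i)_{i\le n}$ and chooses decisions $A\in\{0,1\}^n$. The firm receives the records $(\Theta_i,A_i,A_iQ_i)_{i\le n}$ and computes its rule $a$. The human's payoff is
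\begin{equation}\label{eq:payoff}
\sum_{i=1}^n A_i(Q_i-t)+m\,U_t(a).
\end{equation}
We call $m\ge0$ his \emph{stake}. It is the number of second-stage applicants, discounted by how much he cares about them. The case $m=0$ is the myopic human of the earlier papers.

A \emph{best response} is a measurable choice of $A$ that maximizes the conditional expectation of \eqref{eq:payoff} at every $X$. One exists because there are finitely many choices.

\subsection{Second Stage: Local Algorithms}

The algorithms $s_1$ and $s_2$ are defined without sampling error. To study them we use the population version of the model, with weight $\lambda=m/n$ on the second stage. The human picks acceptance probabilities $p=p(\Theta,\Gamma)\in[0,1]$, which generate the scores
\[
s_1(\theta):=\frac{\E[\kappa p\mid\Theta=\theta]}{\E[p\mid\Theta=\theta]},\qquad s_2(\theta):=\E[p\mid\Theta=\theta].
\]

\begin{defn}[Local Algorithms]
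An algorithm is \emph{local} if $a(\theta)$ is a function of $\theta$, $s_2(\theta)$ and, where it is defined, $s_1(\theta)$. It \emph{needs precedent} if $a(\theta)=0$ whenever $s_2(\theta)=0$.
\end{defn}

Algorithm $s_j$ hires when $s_j(\theta)>\beta$. Where nobody was hired, $s_1$ is undefined and we let it reject.\footnote{For $t\ge\beta$ this convention is immaterial when $\P(\kappa\le\beta\mid\Theta=\theta)>0$, because the human can then obtain a rejection by making an arbitrarily small number of weak hires.} Both algorithms need precedent, as does the third algorithm of \citet{rr}, whose score is $s_1s_2$.

Against a local algorithm the human's problem separates across $\theta$. For $d\in\{0,1\}$ let
\[
W_d(\theta):=\sup\big\{\E[(\kappa-t)p\mid\Theta=\theta]:\ p\text{ leads to }a(\theta)=d\big\},\qquad\sup\emptyset:=-\infty .
\]
The \emph{induced rule}, which we take to be measurable, is the decision that he prefers to bring about, with ties going to rejection:
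\begin{equation}\label{eq:induced}
a(\theta)=\1\big\{W_1(\theta)+\lambda(\phi(\theta)-t)>W_0(\theta)\big\}.
\end{equation}
We write $a_1$ and $a_2$ for the rules induced under $s_1$ and $s_2$.

\section{Profits of the Two Algorithms}\label{sec:two}

Say that a local algorithm \emph{reverses bias} in an environment if, for some $\theta$, raising $t$ can turn the induced decision from rejection to hiring. Foresight places a sharp limit on this.

\begin{proposition}\label{noreversal}
If $\lambda\ge1$, no local algorithm reverses bias in any environment. If $0<\lambda<1$, then $s_1$ reverses bias in some environment.
\end{proposition}
\begin{proof}
See Appendix A.
\end{proof}

Thus bias reversal requires a human who cares about fewer of the algorithm's decisions than of his own. When $t\ge\beta$ we can say more, for every positive weight. Let
\[
V(\theta):=\E[(\kappa-t)^+\mid\Theta=\theta]
\]
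be the largest first-stage payoff available at $\theta$.

\begin{lemma}\label{response}
Let $\lambda>0$ and $t\ge\beta$. Then $a_1=\1\{V+\lambda(\phi-t)>0\}$. The rule $a$ induced under any local algorithm that needs precedent satisfies $a\le a_1$.
\end{lemma}
\begin{proof}
If an algorithm needs precedent, then $W_0\ge0$, by choosing $p=0$, and $W_1\le V$. Hence $a\le\1\{V+\lambda(\phi-t)>0\}$. It remains to show that $s_1$ attains this bound. A policy that hires someone and has $s_1\le\beta$ pays $s_2(s_1-t)\le0$, so $W_0=0$. If $V>0$, the policy $p=\1\{\kappa>t\}$ gives $s_1>t\ge\beta$, so $W_1=V$. If $V=0$, then $\phi\le t$ and the bound is zero.
\end{proof}

In particular, $a_1$ is nonincreasing in $t$ on $[\beta,1)$. On that range $s_1$ itself displays ``bias in, bias out.'' We can now rank profits.

\begin{theorem}\label{flip}
Let $\lambda>0$ and define
\[
t^\dagger:=\frac{\beta(1+\lambda)}{\beta+\lambda}\in(\beta,1).
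\]
\begin{enumerate}[(i)]
\item If $t\ge t^\dagger$, then in every environment $s_1$ earns at least as much as every local algorithm that needs precedent, including $s_2$.
\item If in addition $\phi$ and $V$ are continuous on $(0,1)$, $V>0$, and the range of $\phi$ on $(0,1)$ contains $[\beta,t]$, then $s_1$ earns strictly more than $s_2$.
\item If $\beta\le t<t^\dagger$, there is an environment with Gaussian signals and $\pi<\beta$ in which $s_2$ earns strictly more than $s_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The conditions in (ii) hold for conditionally independent Gaussian signals with shifted means. With a myopic human, $s_1$ does badly there because his few hires at weak signals are excellent, so the algorithm hires everyone. A sufficiently prejudiced human with foresight gives up those hires in order to hide them. What remains is a set of signals that are all profitable, and $s_1$ accepts more of them than $s_2$ does.

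For a sense of scale, the simulations in \citet{jin} use $n=1000$, $m=5000$, $x_q=x_u=v_q=5$ and $v_u=6$, so that $\tau$ ranges over $(-5,5)$. If the human counts all applicants equally, then $t^\dagger=36/61$ and part (i) applies to every $\tau\ge55/61\approx0.9$.

\section{Profits of the Best Algorithm}\label{sec:best}

Winning this comparison is a modest achievement. Since $V\le1-t$, Lemma \ref{response} shows that as $t\to1$, an algorithm that needs precedent eventually rejects every signal with $\phi<1$. We now allow arbitrary algorithms and return to the finite-sample model \eqref{eq:payoff}. Fix $\alpha\in[0,1]$ and $K\ge2/\beta$.

\begin{assumption}\label{as}
The function $\phi$ is nondecreasing, and $\P(0<|\phi(\Theta)-\beta|\le\eps)\le K\eps^\alpha$ for all $\eps>0$.
\end{assumption}

Monotonicity of $\phi$ is also used by \citet{jin}. The second requirement is the usual margin condition \citep{ts}. It is vacuous for $\alpha=0$. It holds with $\alpha=1$ and some $K$ in the \emph{regular} case where $\phi$ crosses $\beta$ with positive slope. We assume nothing about $\Gamma$.

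Given an algorithm and $n$, let $R(t,m)$ be the supremum of expected regret over environments satisfying Assumption \ref{as}, when a human with threshold $t$ and stake $m$ best responds. All results below hold however best responses are selected. The two exponents are
\[
r_1:=\frac{1+\alpha}{2+\alpha},\qquad r_0:=\frac{1+\alpha}{3+\alpha}.
\]
They equal $2/3$ and $1/2$ in the regular case, and $1/2$ and $1/3$ under monotonicity alone. We begin with two standard benchmarks.

\begin{proposition}\label{bench}
There is $c>0$, depending only on $\beta$, such that for every $n$:
\begin{enumerate}[(i)]
\item every algorithm has $R(t,0)\ge c$ for all $t\ge\beta$;
\item a firm that instead learns from $n$ completely labeled applicants has worst-case expected regret at least $cn^{-r_1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix B.
\end{proof}

\begin{defn}[Skeptical Algorithm]
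Let $Y_i:=Q_i$ if applicant $i$ was hired and $Y_i:=1$ otherwise. A \emph{block} $B$ is a nonempty set of applicants who are consecutive when sorted by $\Theta$, and $\overline Y_B$ is the mean of $Y_i$ over $B$. The \emph{skeptical algorithm} hires when $s_3(\theta)>\beta$, where
\[
s_3(\theta):=\min\left\{\overline Y_B+\sqrt{\frac{2\log n}{|B|}}\ :\ B\text{ is a block and }\Theta_i\ge\theta\text{ for all }i\in B\right\}
\]
and $\min\emptyset:=\infty$.
\end{defn}

In words, $s_3$ rejects a signal only when the records prove that applicants with signals at least as good are unprofitable. It does not use $t$, $m$, $\alpha$, $K$ or the environment.

\begin{theorem}\label{upper}
Let $n\ge2$, $m>0$ and $t\ge\beta$. The skeptical algorithm satisfies
\[
R(t,m)\le(K+60)\max\left\{\Big(\frac{\log n}{n}\Big)^{r_1},\ \min\left\{\Big(\frac{\log n}{\delta m}\Big)^{r_1},\Big(\frac{\log n}{m}\Big)^{r_0}\right\}\right\},
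\]
where the term containing $\delta$ is infinite if $\delta=0$. Moreover, whatever the human does, with probability at least $1-1/n$ the algorithm hires every signal with $\phi(\theta)\ge\beta$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

Compare this with Proposition \ref{bench}. In the worst case and up to a logarithm, the records of a prejudiced human are worth at least $\min\{n,\delta m\}$ complete labels. The last sentence of the theorem also protects applicants: prejudice cannot exclude anyone whom a firm that knew $\phi$ would hire.

The exponents have a simple explanation. Proving that applicants with $\phi\approx\beta-\eps$ are unprofitable takes about $\eps^{-2}$ hires. Such applicants make up a share of about $\eps^\alpha$, and excluding one is worth $\delta+\eps$ to the human. He therefore supplies proof down to the $\eps$ at which
\[
\eps^{-2}\approx m\,\eps^\alpha(\delta+\eps),
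\]
and the firm loses about $\eps^{1+\alpha}$.

A cleverer firm might try to extract more evidence, for instance by threatening to hire everyone, or might simply ask the human for $\phi$. Our final theorem shows that no such device improves the exponents. The algorithm may be tailored to $n$, $\beta$, $\alpha$, $K$ and the number $t$. It does not observe $m$, or whether the human's threshold is $t$ or $\beta$.

\begin{theorem}\label{lower}
Let $t>\beta$. There are $c>0$ and $m_0$, depending only on $\beta$ and $t$, such that for every $n$, every algorithm and every $\lm\ge m_0$:
\begin{enumerate}[(i)]
\item $R(t,m)\ge c\,m^{-r_1}$ for some $m\in[\lm,\lm^4]$;
\item $\max\{R(\beta,m),R(t,m)\}\ge c\,m^{-r_0}$ for some $m\in[\lm,\lm^4]$.
\end{enumerate}
This remains true if the human may send the algorithm a message, from any finite set, when he makes his decisions.
\end{theorem}
\begin{proof}
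See Appendix B.
\end{proof}

The proof combines two incentive constraints. If the algorithm is accurate for humans with small stakes, then a human with a large stake has little reason to buy more evidence than they do. But if little evidence suffices to obtain a rejection, a prejudiced human can obtain one when the applicants are in fact profitable. It follows that the advantage of prejudice is not peculiar to $s_3$.

\begin{corollary}\label{helps}
Fix $t>\beta$ and $C,b>0$. Suppose a sequence of algorithms satisfies $R(t,m)\le C(\log n)^b\,m^{-r_1}$ for all $m\in[n^{1/4},n]$, as $s_3$ does for suitable $C$ and $b$. Then for every large $n$ there is an $m$ in this range with
\[
R(\beta,m)\ \ge\ c\,m^{-r_0}\ \ge\ \frac{c\,m^{1/6}}{C(\log n)^b}\,R(t,m).
\]
\end{corollary}
\begin{proof}
For $\alpha\in[0,1]$ we have $r_1-r_0\ge1/6$. For large $n$, therefore, $R(t,m)<c\,m^{-r_0}$ throughout the range. Apply Theorem \ref{lower}(ii) with $\lm=n^{1/4}$.
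\end{proof}

\section{Closing Remarks}\label{sec:close}

The conclusion that highly prejudiced data favor ``bias in, bias out'' depends on the human being indifferent to how his records are used. Any foresight reverses the ranking at high enough prejudice. Foresight also gives the firm a way around selective labels, and the firm learns faster from a human who wants to exclude applicants than from one who shares its goals. This is a statement about worst-case second-stage profit and not about welfare. As in \citet{jin}, the firm does not bear the first-stage costs, and applicants in that stage still face discrimination.

Some questions remain. Our upper and lower bounds differ by a power of $\log n$. The lower bounds hold at some stake in each range $[\lm,\lm^4]$, which settles the exponents when $m$ is unknown but says nothing about a firm that knows $m$. Finally, Section \ref{sec:best} does not cover a human who favors the group. He would welcome the default of hiring everyone, so the burden of proof would have to be placed differently.

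\section*{Appendix}

\subsection*{Appendix A: Proofs from Section \ref{sec:two}}

\begin{proof}[Proof of Proposition \ref{noreversal}]
Fix $\theta$. The set of policies that lead to a given decision does not depend on $t$. If one of the two sets is empty, the induced decision is constant. Otherwise each $W_d$ is a supremum of affine functions of $t$ with slopes in $[-1,0]$, so it is nonincreasing and $1$-Lipschitz. For $\lambda\ge1$, the function $W_1-W_0+\lambda(\phi-t)$ is then nonincreasing in $t$, and so is \eqref{eq:induced}.

Now let $0<\lambda<1$. At every $\theta$, let $\kappa=1$ with probability $\eta$ and $\kappa=\beta/2$ otherwise, where $\eta>0$ is small enough that $\phi<\beta$. For $t\le\beta/2$, hiring everyone maximizes the first-stage payoff and gives $s_1=\phi<\beta$. Thus $W_0=\phi-t$.

A policy with $s_1>\beta$ has $\beta s_2<s_1s_2\le\eta+\beta s_2/2$, so $s_2<2\eta/\beta$. Hence $W_1\le2\eta/\beta$. At $t=\beta/4$ and for small $\eta$, this is less than $(1-\lambda)(\phi-t)$, so $a_1=0$. At $t=\beta/2$, hiring only those with $\kappa=1$ gives $s_1=1$ and pays $\eta(1-t)=\phi-t>0$. So $W_1\ge W_0$ and $a_1=1$.
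\end{proof}

\begin{proof}[Proof of Theorem \ref{flip}]
(i) Since $(\kappa-t)^+\le(1-t)\kappa$, we have $V\le(1-t)\phi$. By Lemma \ref{response},
\begin{equation}\label{eq:profitable}
a_1(\theta)=1\quad\Longrightarrow\quad\phi(\theta)>\frac{\lambda t}{1-t+\lambda}\ge\beta,
\end{equation}
where the last inequality is equivalent to $t\ge t^\dagger$. If $a$ is induced under an algorithm that needs precedent, then $a\le a_1$, and so
\[
U_\beta(a_1)-U_\beta(a)=\int_0^1(\phi-\beta)(a_1-a)\,d\theta\ge0 .
\]

(ii) The policy $p=\beta\1\{\kappa>t\}$ has $s_2\le\beta$. Under algorithm $s_2$ we therefore have $W_0\ge\beta V$, and $a_2=1$ requires $(1-\beta)V+\lambda(\phi-t)>0$. Consider the continuous function $(1-\beta/2)V+\lambda(\phi-t)$. It is positive where $\phi=t$. By \eqref{eq:profitable} and Lemma \ref{response}, it is negative where $\phi=\beta$. It thus has a zero, and on a neighborhood of that zero
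\[
(1-\beta)V+\lambda(\phi-t)<0<V+\lambda(\phi-t).
\]
On this neighborhood $a_2=0$, $a_1=1$ and $\phi>\beta$, so the inequality in (i) is strict.

(iii) Since $t<t^\dagger$, we can choose $\pi$ with $\lambda t/(1-t+\lambda)<\pi<\beta$. Given $Q$, let the signals be independent, with $\Theta\sim N(\sigma Q,1)$ before conversion to percentiles and $\Gamma\sim N(Q/\sigma,1)$. As $\sigma\downarrow0$, we have $\phi(\Theta)\to\pi$ in probability and $\E|\kappa-Q|\to0$. Hence $V(\Theta)\to(1-t)\pi$ and $\P(\kappa>t\mid\Theta)\to\pi$ in probability.

By Lemma \ref{response} and the choice of $\pi$, $\P(a_1(\Theta)=1)\to1$. With probability tending to one we also have $\phi<t$ and $\P(\kappa>t\mid\Theta)<\beta$. In that case the policy $\1\{\kappa>t\}$ leads algorithm $s_2$ to reject, so $W_0=V\ge W_1$ and $a_2=0$. The profit of $s_1$ tends to $\pi-\beta<0$, while that of $s_2$ tends to $0$.
\end{proof}

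\subsection*{Appendix B: Proofs from Section \ref{sec:best}}

Proposition \ref{bench} and Theorem \ref{lower} use the same pair of environments $P_-$ and $P_+$. Let
\[
\rho:=\frac{\beta}{2-\beta},\qquad 0<\eps\le\frac{\beta(1-\rho)}4,\qquad w:=\frac{\eps^\alpha}2,\qquad T:=(1-w,1].
\]
If $\Theta\notin T$, let $\Gamma=0$ and $\kappa=\beta/4$. If $\Theta\in T$, let $\Gamma=1$ with probability $\rho$ and $\Gamma=0$ otherwise, and under $P_\pm$ let
\[
\kappa=1\ \text{ if }\Gamma=1,\qquad\qquad\kappa=\frac\beta2\pm\frac{\eps}{1-\rho}\ \text{ if }\Gamma=0 .
\]
Since $\rho+(1-\rho)\beta/2=\beta$, we have $\phi=\beta\pm\eps$ on $T$ and $\phi=\beta/4$ elsewhere. The probability that $0<|\phi-\beta|\le y$ is zero for $y<\eps$, equals $w\le y^\alpha$ for $\eps\le y<3\beta/4$, and equals $1\le Ky^\alpha$ for larger $y$. So both environments satisfy Assumption \ref{as}. We record three further facts.

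\begin{enumerate}[(F1)]
\item The law of $X$ is the same in both environments. In both, for any threshold $z\in[\beta,1)$, we have $\kappa>z$ if $\Gamma=1$ and $\kappa<z$ if $\Gamma=0$.
\item Given $X$, the labels are independent, and the law of $Q_i$ differs between the environments only if $\Theta_i\in T$ and $\Gamma_i=0$. For such a label, the likelihood ratio of $P_+$ to $P_-$ has second moment at most $1+c_1\eps^2$ under $P_-$, where $c_1:=32/(\beta(1-\rho)^2)$. Indeed, the means differ by $2\eps/(1-\rho)$ and the variance under $P_-$ is at least $\beta/8$.
\item For a rule $a$, let $H_T:=\int_Ta$, $H_o:=\int_{[0,1]\setminus T}a$ and $H:=H_T+H_o$. Its regrets in the two environments are
\[
\Reg_-=\eps H_T+\tfrac{3\beta}{4}H_o,\qquad \Reg_+=\eps(w-H_T)+\tfrac{3\beta}{4}H_o .
\]
In particular, $\Reg_-+\Reg_+\ge\eps w$ and $H\le\Reg_-/\eps$.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{bench}]
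(i) Take $\eps=\beta(1-\rho)/4$. By (F1), a myopic human chooses $A_i=\Gamma_i$. By (F2), the records then have the same law in both environments. By (F3), expected regret is at least $\eps w/2\ge\eps^2/4$ in one of them.

(ii) Take $\eps=\eps_0n^{-1/(2+\alpha)}$, where $\eps_0\le\beta(1-\rho)/4$ and $\exp(c_1\eps_0^2)\le2$. By (F2), the likelihood ratio of $n$ completely labeled applicants has second moment at most $(1+wc_1\eps^2)^n\le2$. The total variation distance between the two samples is therefore at most $1/2$. By (F3), the two expected regrets sum to at least $\eps w/2\ge\eps_0^2n^{-r_1}/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Fix an environment satisfying Assumption \ref{as} and put $L:=2\log n\ge1$. Call a block \emph{certified} if $\overline Y_B+\sqrt{L/|B|}\le\beta$. Let $\hat\theta$ be the largest value of $\min_{i\in B}\Theta_i$ over certified blocks. The algorithm rejects exactly the signals $\theta\le\hat\theta$. If no block is certified, it rejects nobody and we set $\hat\theta:=0$.

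\smallskip\noindent\emph{Step 1: Certificates are correct.}
Let $\overline Q_B$ and $\overline\phi_B$ be the means of $Q_i$ and $\phi(\Theta_i)$ over $B$. Let $\G$ be the event that $|\overline Q_B-\overline\phi_B|<\sqrt{L/|B|}$ for every block. This event does not involve the human's decisions. There are at most $n^2$ blocks, so Hoeffding's inequality, applied conditionally on $(\Theta_i)_{i\le n}$, gives
\[
\P(\G^c)\le2n^2e^{-2L}\le1/n .
\]
Since $Y_i\ge Q_i$, on $\G$ every certified block has $\overline\phi_B<\beta$. By monotonicity, $\phi<\beta$ at every rejected signal. This holds for all decisions $A$ at once, and it proves the last claim of the theorem.

\smallskip\noindent\emph{Step 2: A deviation.}
Fix $\eps\in(0,1]$. Let $u_\eps:=\P(\phi(\Theta)\le\beta-\eps)$, so that $\phi\le\beta-\eps$ on $[0,u_\eps)$. Let $k:=\lceil4L/\eps^2\rceil\le5L/\eps^2$. If at least $k$ applicants have $\Theta_i<u_\eps$, let $B$ be the block of the $k$ highest of them, and let $\xi$ be the smallest signal in $B$. Otherwise let $B:=\emptyset$ and $\xi:=0$.

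The variables $(u_\eps-\Theta_i)\bmod1$ are independent and uniform. For $k\le n$, the gap $u_\eps-\xi$ is almost surely at most the $k$-th smallest of them, whose mean is $k/(n+1)$. Hence
\begin{equation}\label{eq:gap}
\E[u_\eps-\xi]\le k/n,
\end{equation}
and this is trivial for $k>n$.

Let $A$ be a best response, with cutoff $\hat\theta$. Consider the deviation that hires everyone hired under $A$ and also everyone in $B$, and call its cutoff $\tilde\theta$. It lowers the first-stage payoff by at most $k$. Extra hires can only lower the $Y_i$, so $\tilde\theta\ge\hat\theta$. On $\G$, a nonempty $B$ is certified after the deviation, because
\[
\overline Q_B+\sqrt{L/k}\le\beta-\eps+2\sqrt{L/k}\le\beta .
\]
So $\tilde\theta\ge\xi$ on $\G$.

The deviation changes $U_t$ by $\int_{\hat\theta}^{\tilde\theta}(t-\phi)\,d\theta$, which is always at least $-1$. On $\G$ the integrand is nonnegative by Step 1, and it is at least $\delta+\eps$ below $\xi$. Since the deviation is not profitable,
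\[
m\Big((\delta+\eps)\,\E\big[(\xi-\hat\theta)^+\1_\G\big]-\frac1n\Big)\le k .
\]
Together with \eqref{eq:gap}, this gives
\begin{equation}\label{eq:key}
\E\big[(u_\eps-\hat\theta)^+\big]\le\frac kn+\frac{k/m+1/n}{\delta+\eps}+\frac1n
\le\frac{7L}{\eps^2}\Big(\frac1n+\frac1{m(\delta+\eps)}\Big)=:\psi(\eps).
\end{equation}
The left side is the expected share of second-stage applicants who are hired although $\phi\le\beta-\eps$.

\smallskip\noindent\emph{Step 3: Regret.}
By Step 1, rejections of profitable signals contribute at most $1/n$ to expected regret. For the unprofitable hires, use
\[
(\beta-\phi)^+\le\eps\1\{\beta-\eps<\phi<\beta\}+\eps\1\{\phi\le\beta-\eps\}+\int_\eps^1\1\{\phi\le\beta-y\}\,dy .
\]
Integrate over $\theta>\hat\theta$ and apply Assumption \ref{as} and \eqref{eq:key}. Since $\psi(y)\le\psi(\eps)\eps^2/y^2$ for $y\ge\eps$, we obtain
\[
\E[\Reg]\le K\eps^{1+\alpha}+2\eps\psi(\eps)+\frac1n
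\le K\eps^{1+\alpha}+\frac{30\log n}{\eps}\Big(\frac1n+\frac1{m(\delta+\eps)}\Big).
\]
The final bound also holds for $\eps>1$, because $\Reg\le1\le K$. Choose
\[
\eps=\max\left\{\Big(\frac{\log n}{n}\Big)^{\frac1{2+\alpha}},\ \min\left\{\Big(\frac{\log n}{\delta m}\Big)^{\frac1{2+\alpha}},\Big(\frac{\log n}{m}\Big)^{\frac1{3+\alpha}}\right\}\right\}.
\]
Then $(\log n)/n$ and $(\log n)/(m(\delta+\eps))$ are both at most $\eps^{2+\alpha}$, so $\E[\Reg]\le(K+60)\eps^{1+\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We prove both parts together. For (i) set $j=1$ and $z=t$, and for (ii) set $j=0$ and $z=\beta$. Let $r:=r_j=(1+\alpha)/(3+\alpha-j)$. Put $c_0:=\min\{1-t,\beta/2\}$, and choose $c\in(0,1/16]$ so small that
\begin{equation}\label{eq:c}
\exp\Big(\frac{40c_1c}{c_0}\Big)\le4\qquad\text{and}\qquad\frac{40c}{c_0}+8\sqrt{\frac c\beta}<\frac\delta8 .
\end{equation}
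Let $m_0:=\max\{1/c,\ 2/\delta,\ 4/(\beta(1-\rho))\}$. Given $\lm\ge m_0$, use the environments $P_\pm$ with $\eps:=1/\lm$, and let $\um:=\eps^{-(3+\alpha-j)}\in[\lm,\lm^4]$. Note that
\begin{equation}\label{eq:scales}
\um^{-r}=\eps^{1+\alpha},\qquad\eps^{-j}\,\um^{1-r}=\eps^{-2},\qquad\um\,\eps^\alpha\ge\eps^{-2}.
\end{equation}
If the claim fails, then
\begin{equation}\label{eq:contra}
R(z,m)\le c\,m^{-r}\quad\text{and}\quad R(t,m)\le c\,m^{-r}\qquad\text{for all }m\in[\lm,\um].
\end{equation}

An \emph{action} of the human consists of his decisions and his message. Let $\kappa_i$ be the posterior of applicant $i$. By (F1), maximizing \eqref{eq:payoff} with threshold $z'\in\{\beta,t\}$ amounts to minimizing, at each $X$, the \emph{loss}
\begin{equation}\label{eq:loss}
\sum_{i=1}^n|\kappa_i-z'|\,\1\{A_i\ne\Gamma_i\}+m\,\E[-U_{z'}(a)\mid X].
\end{equation}

\smallskip\noindent\emph{Step 1: The human buys little evidence in $P_-$.}
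Consider the best response in $P_-$ of the human with threshold $z$ and stake $m$. Let $\Lambda(m)$ be the expectation of the sum in \eqref{eq:loss}, and let $\ell(m):=\E_-[-U_z(a)]$. Since $\phi<z$ everywhere in $P_-$, every rule has $0\le-U_z\le1$. Comparison with $A_i=\Gamma_i$ therefore gives $\Lambda(m)\le m$.

In $P_-$ we have $-U_\beta=\Reg_-$, and $-U_t\le H\le\Reg_-/\eps$ by (F3). So \eqref{eq:contra} gives $\ell(m)\le c\,\eps^{-j}m^{-r}$ on $[\lm,\um]$. A human with stake $2m$ can copy one with stake $m$, so for such $m$,
\[
\Lambda(2m)\le\Lambda(m)+2m\,\ell(m)\le\Lambda(m)+2c\,\eps^{-j}m^{1-r}.
\]
Start at $\um$ and halve the stake until it lies in $[\lm,2\lm)$. Because $1-r\ge1/3$, we have $\sum_{i\ge1}2^{-i(1-r)}<4$. Using \eqref{eq:scales} and $\eps\le c$,
\[
\Lambda(\um)\le\frac2\eps+\frac{8c}{\eps^2}\le\frac{10c}{\eps^2}.
\]
Let $\sigma_-$ be this best response at stake $\um$, and let $D(X)$ be the number of $i$ with $A_i\ne\Gamma_i$ under $\sigma_-$. In $P_-$ we always have $|\kappa_i-z|\ge c_0$, so $\E[D]\le10c/(c_0\eps^2)$.

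\smallskip\noindent\emph{Step 2: A typical pool of applicants.}
Let $\sigma_+$ be the best response in $P_+$ of the human with threshold $t$ and stake $\um$. Recall that $X$ has the same law in both environments. By Step 1, \eqref{eq:scales}, \eqref{eq:contra} and Markov's inequality, each of the following fails with probability at most $1/4$:
\begin{equation}\label{eq:typical}
D(X)\le\frac{40c}{c_0\eps^2},\qquad
\E_-^{\sigma_-}[\Reg_-\mid X]\le4c\,\eps^{1+\alpha},\qquad
\E_+^{\sigma_+}[\Reg_+\mid X]\le4c\,\eps^{1+\alpha}.
\end{equation}
Here subscripts name the environment and superscripts the strategy. Fix an $X$ at which all three hold. All remaining expectations are conditional on this $X$.

\smallskip\noindent\emph{Step 3: The action $\sigma_-(X)$ also obtains rejections in $P_+$.}
By (F3) and $\eps^{\alpha-1}\ge1$,
\[
H^2\le2H_T^2+2H_o^2\le2wH_T+2H_o\le\Big(\eps^{\alpha-1}+\frac8{3\beta}\Big)\Reg_-\le\frac4\beta\,\eps^{\alpha-1}\Reg_- .
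\]
Thus $\E_-^{\sigma_-}[H^2]\le16c\,\eps^{2\alpha}/\beta$. Let $Z$ be the likelihood ratio of $P_+$ to $P_-$ for the labels that $\sigma_-(X)$ reveals. At most $D(X)$ of these labels have $\Gamma_i=0$. By (F2), \eqref{eq:typical} and \eqref{eq:c},
\[
\E_-[Z^2]\le(1+c_1\eps^2)^{D(X)}\le4 .
\]
Given $X$ and the action, the firm's rule depends only on the revealed labels and the algorithm's own randomness. The Cauchy--Schwarz inequality gives
\[
\E_+^{\sigma_-}[H]=\E_-^{\sigma_-}[ZH]\le8\sqrt{c/\beta}\;\eps^\alpha .
\]

\smallskip\noindent\emph{Step 4: A profitable deviation.}
Consider the human in $P_+$ with threshold $t$ and stake $\um$. We have $|\kappa_i-t|\le1$ and $-U_t\le H$. If he plays $\sigma_-(X)$, his loss \eqref{eq:loss} is therefore at most
\[
D(X)+\um\,\E_+^{\sigma_-}[H]\le\um\,\eps^\alpha\Big(\frac{40c}{c_0}+8\sqrt{\frac c\beta}\Big)<\frac\delta8\,\um\,\eps^\alpha ,
\]
by \eqref{eq:typical}, \eqref{eq:scales} and \eqref{eq:c}. If he plays $\sigma_+(X)$, then (F3) and \eqref{eq:typical} give
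\[
\E_+^{\sigma_+}[H]\ge w-4c\,\eps^\alpha\ge\eps^\alpha/4 .
\]
In $P_+$ we have $t-\phi\ge\delta-\eps\ge\delta/2$ everywhere, so this action has loss at least $\delta\,\um\,\eps^\alpha/8$. This contradicts the optimality of $\sigma_+(X)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ball and Gao(2024)]{bg}
Ball, I., and X. Gao. 2024. ``Benefiting from Bias: Delegating to Encourage Information Acquisition.'' \emph{Journal of Economic Theory} 217, 105816.

\bibitem[Bates et al.(2022)]{bjss}
Bates, S., M. I. Jordan, M. Sklar, and J. A. Soloff. 2022. ``Principal-Agent Hypothesis Testing.'' arXiv:2205.06812.

\bibitem[Che and Kartik(2009)]{ck}
Che, Y.-K., and N. Kartik. 2009. ``Opinions as Incentives.'' \emph{Journal of Political Economy} 117.

\bibitem[Chen et al.(2023)]{clm}
Chen, J., Z. Li, and X. Mao. 2023. ``Learning with Selectively Labeled Data from Multiple Decision-makers.'' arXiv:2306.07566.

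\bibitem[Dekel et al.(2010)]{dfp}
Dekel, O., F. Fischer, and A. D. Procaccia. 2010. ``Incentive Compatible Regression Learning.'' \emph{Journal of Computer and System Sciences} 76.

\bibitem[Dewatripont and Tirole(1999)]{dt}
Dewatripont, M., and J. Tirole. 1999. ``Advocates.'' \emph{Journal of Political Economy} 107.

\bibitem[D\"umbgen(2003)]{du}
D\"umbgen, L. 2003. ``Optimal Confidence Bands for Shape-Restricted Curves.'' \emph{Bernoulli} 9.

\bibitem[Grossman(1981)]{gr}
Grossman, S. J. 1981. ``The Informational Role of Warranties and Private Disclosure about Product Quality.'' \emph{Journal of Law and Economics} 24.

\bibitem[Hardt et al.(2023)]{hmmz}
Hardt, M., E. Mazumdar, C. Mendler-D\"unner, and T. Zrnic. 2023. ``Algorithmic Collective Action in Machine Learning.'' \emph{International Conference on Machine Learning}.

\bibitem[Jin(2022)]{jin}
Jin, D. J. 2022. ``Average Profits of Prejudiced Algorithms.'' arXiv:2212.00578.

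\bibitem[Khan et al.(2026)]{kty}
Khan, S., E. Tamer, and Q. Yao. 2026. ``SS-BGD: A Sphere Sieve Batch Gradient Descent Algorithm for Selective-Labels Models.'' arXiv:2612.06149.

\bibitem[Lakkaraju et al.(2017)]{slp}
Lakkaraju, H., J. Kleinberg, J. Leskovec, J. Ludwig, and S. Mullainathan. 2017. ``The Selective Labels Problem: Evaluating Algorithmic Predictions in the Presence of Unobservables.'' \emph{Proceedings of KDD}.

\bibitem[Li et al.(2024)]{lrb}
Li, D., L. Raymond, and P. Bergman. 2024. ``Hiring as Exploration.'' arXiv:2411.03616.

\bibitem[Liu et al.(2026)]{lmv}
Liu, Y., F. Molinari, and A. Velez. 2026. ``Identification and Inference for Algorithmic Frontiers with Selective Labels.'' arXiv:2606.14977.

\bibitem[Manski and Pepper(2000)]{mp}
Manski, C. F., and J. V. Pepper. 2000. ``Monotone Instrumental Variables: With an Application to the Returns to Schooling.'' \emph{Econometrica} 68.

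\bibitem[Milgrom(1981)]{mi}
Milgrom, P. R. 1981. ``Good News and Bad News: Representation Theorems and Applications.'' \emph{Bell Journal of Economics} 12.

\bibitem[Rambachan and Roth(2020)]{rr}
Rambachan, A., and J. Roth. 2020. ``Bias In, Bias Out? Evaluating the Folk Wisdom.'' \emph{Symposium on Foundations of Responsible Computing}. arXiv:1909.08518.

\bibitem[Tetenov(2016)]{te}
Tetenov, A. 2016. ``An Economic Theory of Statistical Testing.'' Cemmap working paper.

\bibitem[Treiman et al.(2024)]{thk}
Treiman, L. S., C.-J. Ho, and W. Kool. 2024. ``The Consequences of AI Training on Human Decision-Making.'' \emph{Proceedings of the National Academy of Sciences} 121.

\bibitem[Tsybakov(2004)]{ts}
Tsybakov, A. B. 2004. ``Optimal Aggregation of Classifiers in Statistical Learning.'' \emph{Annals of Statistics} 32.

\end{thebibliography}

\end{document}
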